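\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\E{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Overlearning in Empirical Risk Minimization:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The overlearning theorem of Reppen and Soner states that feedback
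controls trained in large hypothesis spaces asymptotically perform,
in-sample, at least as well as controls that know the future. We prove
it by copying an arbitrary anticipative control on the training set. No
optimization along individual trajectories and no auxiliary lemma is
needed. The same argument covers a deterministic initial observation,
for which the trajectories cannot be optimized separately. Three
conditions left implicit in the original proof are made explicit, and
examples show that the conclusion can fail without any one of them.
\end{abstract}

\section{Introduction}

A widely used numerical method for stochastic control represents the
feedback action by a neural network and minimizes its average cost over
a set of sample trajectories \cite{HE,BGTW}. Reppen and Soner \cite{RS}
identified a basic hazard of this method, which they call
\emph{overlearning}. A large network can recognize a training trajectory
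from its current value, and can then act on the remainder of that
trajectory. Their main result \cite[Theorem 7.1]{RS} is that, when first
the hypothesis space and then the sample grow, the optimal in-sample
cost is at most the value of the problem with anticipative controls.

Related effects have long been known in multistage stochastic
programming. Shapiro \cite{Sh} shows that sampling yields lower bounds
which need not be consistent unless the sampling is conditional, and
Pflug and Pichler \cite{PP} study the failure of empirical measures to
converge in the nested distance. More recently, overlearning is
discussed with numerical examples in \cite{RST}, and it motivates the
entropic regularization of \cite{BCR}. Both papers refer to \cite{RS}
for the result, and we know of no other proof.

The proof in \cite{RS} passes through a third optimization problem, in
which every training trajectory is assigned its own best action
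sequence. A lemma compares the value of this problem with the loss of an
anticipative control. A separate theorem identifies it with the limit of
the trained values, by selecting and interpolating near-minimizers for
all trajectories. The law of large numbers completes the argument. Our
observation is that this intermediate problem can be removed. A feedback
action can interpolate \emph{any} anticipative control on the training
set, optimal or not, and the two then have the same empirical loss.

The ingredients are not new. Interpolation by a feedback that ignores
the state and the final use of the law of large numbers are taken from
\cite{RS}. Testing a sample optimum against a fixed decision is standard
in stochastic programming \cite{MMW,Sh}. What we change is the object
that is interpolated, and this reduces an already elementary argument to
a single comparison.

Some care with the hypotheses is unavoidable. In \cite{RS} the data is
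required to be distinct at every decision time, although all
trajectories start at $Z_0=0$. Read literally, this is impossible for
two or more samples. We therefore treat both natural readings: the data
is distinct at all times and $Z_0$ is random, or it is distinct only
after time zero. In addition, the original proof takes for granted that
continuous interpolation is possible within the action set, and that the
losses converge along the approximating networks. We derive these two
properties from path-connectedness of the action set and from
approximation that is locally uniform in the state. Neither condition
can simply be dropped, and our proof applies equally if the two
properties are granted as in \cite{RS}; see Remark \ref{r.hyp}.

Sections \ref{s.notation}--\ref{s.erm} fix the notation, the control
problem and the training procedure. The theorem is stated and proved in
Section \ref{s.over}. Appendix \ref{app}, which is not used in the
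proof, contains the counterexamples.

\section{Notation and Conventions}
\label{s.notation}

We mostly keep the notation of \cite{RS}. The spaces $\cA$, $\cX$ and
$\cZ$ of actions, states and perturbations are non-empty closed subsets
of Euclidean spaces, and $\cT:=\{0,\ldots,T-1\}$ is the set of decision
times. For a sequence $y$ we write $y_{(t)}:=(y_0,\ldots,y_t)$. The
system is driven by an uncontrolled process $Z=(Z_0,\ldots,Z_T)$ with an
arbitrary law on $\cZ^{T+1}$. In particular, $Z_0=0$ is allowed but not
imposed.

\section{Optimal Feedback Controls}
\label{s.problem}

\subsection{Dynamics and Performance}

Fix an initial state $x_0\in\cX$. An action sequence $u\in\cA^T$ and a
trajectory $z\in\cZ^{T+1}$ determine the states and the cost through
\begin{equation}
\label{e.state}
x_{t+1}=f(t,x_{(t)},u_t,z_{(t+1)}),\quad t\in\cT,
\qquad
c(u,z):=\varphi(x_{(T)},u,z),
\end{equation}
where $f$ is $\cX$-valued and $\varphi$ is real-valued.

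\begin{assumption}[Regularity]
\label{a.reg}
The functions $f$ and $\varphi$ are bounded and continuous, and $\cA$ is
path-connected.
\end{assumption}

Thus $c$ is bounded and, as a composition of continuous maps,
continuous. Since $f$ is bounded and $\cX$ is closed, all states lie in
one compact set $\cK\subset\cX$.

\subsection{Anticipative and Feedback Controls}

An \emph{anticipative control} is a Borel map
$g=(g_0,\ldots,g_{T-1}):\cZ^{T+1}\to\cA^T$. Let $\cB$ be the set of
these maps, and let $\cB_0$ consist of those whose first action $g_0(z)$
depends only on $z_0$. Set
$$
\ell(g,z):=c(g(z),z),\qquad v(g):=\E[\ell(g,Z)],
$$
$$
v^*_{nt}:=\inf_{g\in\cB}v(g),\qquad v^*_{nt,0}:=\inf_{g\in\cB_0}v(g).
$$

A \emph{feedback action} is a continuous map
$a:\cT\times\cX\times\cZ\to\cA$. Running \eqref{e.state} with
$u_t=a(t,x_t,z_t)$ produces an action sequence $\alpha^a(z)$. It is
continuous in $z$ and starts with $a(0,x_0,z_0)$, so that
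$\alpha^a\in\cB_0\subset\cB$. We write $\ell(a,z)$ and $v(a)$ for
$\ell(\alpha^a,z)$ and $v(\alpha^a)$. The control problem is to minimize
$v(a)$ over bounded feedback actions, and its value is denoted by $v^*$.

\section{Dynamic Deep Empirical Risk Minimization}
\label{s.erm}

Let $Z^{(1)},Z^{(2)},\ldots$ be independent copies of $Z$, the first $n$
of which form the \emph{training set} $\cL_n$. The \emph{hypothesis
spaces} $\cN_1,\cN_2,\ldots$ are non-empty sets of feedback actions, not
necessarily nested. The empirical loss of a control of either kind and
the optimal in-sample performance are
$$
L(\,\cdot\,;\cL_n):=\frac1n\sum_{i=1}^n\ell(\,\cdot\,,Z^{(i)}),
\qquad
V^*_k(\cL_n):=\inf_{a\in\cN_k}L(a;\cL_n).
$$

\begin{assumption}[Density]
\label{a.dense}
For every bounded continuous $b:\cT\times\cZ\to\cA$ there are
$a_k\in\cN_k$ such that, for each $(t,\zeta)\in\cT\times\cZ$,
$$
\lim_{k\to\infty}a_k(t,\xi,\zeta)=b(t,\zeta)
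\quad\text{locally uniformly in }\xi\in\cX.
$$
\end{assumption}

Only targets that ignore the state appear here. The universal
approximation theorems \cite{Cy,Ho}, which are the justification for the
density assumption in \cite{RS}, provide convergence that is locally
uniform in all variables.

\section{Overlearning}
\label{s.over}

We call the data \emph{distinct at time $t$} if, almost surely,
$Z^{(i)}_t\neq Z^{(j)}_t$ for all $i\neq j$. This holds when the law of
$Z_t$ has no atoms.

\begin{theorem}[{cf.~\cite[Theorem 7.1]{RS}}]
\label{t.main}
Let Assumptions \ref{a.reg} and \ref{a.dense} hold, and let the data be
distinct at every $t\in\cT$. Then, with probability one, the limit
$V^*(\cL_n):=\lim_{k\to\infty}V^*_k(\cL_n)$ exists for all $n$, and
$$
\limsup_{n\to\infty}V^*(\cL_n)\le v^*_{nt}.
$$
If distinctness is assumed only for $t\in\cT\setminus\{0\}$, the same
holds with $v^*_{nt,0}$ in place of $v^*_{nt}$.
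\end{theorem}

The second statement covers the convention $Z_0=0$. If the first action
is prescribed, as in the two examples of \cite[Section 7.1]{RS}, then
$c$ does not depend on $u_0$, and so $v^*_{nt,0}=v^*_{nt}$. Otherwise
the bound $v^*_{nt}$ can be false under this convention; see Example
\ref{ex.time}.

\subsection{An Example}

Let $T=2$, $\cA=\cZ=[0,1]$ and $c(u,z)=(u_1-z_2)^2$. Let $Z_0=0$, and
let $Z_1,Z_2$ be independent and uniform. Nothing observed at time one
helps to predict $Z_2$, and hence $v^*=1/12$. The anticipative choice
$g_1(z)=z_2$ costs nothing. On the training set, neither does any
function of $z_1$ whose graph passes through the $n$ points
$(Z^{(i)}_1,Z^{(i)}_2)$, because it takes the same actions as $g$. The
optimality of $g$ plays no part in this last comparison, which we now
make in general.

\subsection{Asymptotic Overlearning}

\begin{proof}[Proof of Theorem \ref{t.main}]
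Let $\cG=\cB$ in the first case and $\cG=\cB_0$ in the second. Fix
$g\in\cG$ and a realization of $\cL_n$ with the assumed distinctness. In
both cases $Z^{(i)}_t=Z^{(j)}_t$ implies $g_t(Z^{(i)})=g_t(Z^{(j)})$.
Hence there is a bounded continuous $b:\cT\times\cZ\to\cA$ with
\begin{equation}
\label{e.copy}
b(t,Z^{(i)}_t)=g_t(Z^{(i)}),\qquad t\in\cT,\ i\le n.
\end{equation}
Explicitly, take paths $\gamma_t:[0,n]\to\cA$ with
$\gamma_t(i)=g_t(Z^{(i)})$, take $\delta>0$ below all non-zero distances
$|Z^{(i)}_t-Z^{(j)}_t|$, and set
$$
b(t,\zeta):=\gamma_t\Big(\max_{1\le j\le n}\,
j\,\big(1-|\zeta-Z^{(j)}_t|/\delta\big)^+\Big).
$$
At $\zeta=Z^{(i)}_t$ the maximum equals an index $j$ with
$Z^{(j)}_t=Z^{(i)}_t$, which gives \eqref{e.copy}.

Let $a_k\in\cN_k$ approximate $b$ as in Assumption \ref{a.dense}. Since
all states lie in $\cK$,
$$
\big|\alpha^{a_k}_t(Z^{(i)})-g_t(Z^{(i)})\big|
\le\sup_{\xi\in\cK}\big|a_k(t,\xi,Z^{(i)}_t)-b(t,Z^{(i)}_t)\big|
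\longrightarrow0.
$$
As $c$ is continuous, we obtain
\begin{equation}
\label{e.key}
\limsup_{k\to\infty}V^*_k(\cL_n)\le\lim_{k\to\infty}L(a_k;\cL_n)
=L(g;\cL_n).
\end{equation}
Every feedback action $a$ has $\alpha^a\in\cG$, so no $V^*_k(\cL_n)$ is
below the infimum over $g$ of the right-hand side. Therefore the limit
exists, and
\begin{equation}
\label{e.id}
V^*(\cL_n)=\inf_{g\in\cG}L(g;\cL_n).
\end{equation}
For each fixed $g\in\cG$, the strong law of large numbers now yields
$\limsup_nV^*(\cL_n)\le v(g)$ almost surely. We conclude by letting $g$
run through a deterministic minimizing sequence for $v$ in $\cG$.
\end{proof}

\begin{remark}[Hypotheses]
\label{r.hyp}
Path-connectedness and local uniformity were used only to obtain,
respectively, the following two properties.
\begin{enumerate}
\item[(i)] Actions prescribed at finitely many points of $\cT\times\cZ$
are the values of a bounded continuous $\cA$-valued function $b$.
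\item[(ii)] For such $b$, viewed as a feedback action, there are
$a_k\in\cN_k$ with $\ell(a_k,z)\to\ell(b,z)$ for every $z$.
\end{enumerate}
Both are used without proof in \cite{RS}: the first in the proof of
Theorem 7.4, and the second as a consequence of pointwise convergence
stated after Assumption 5.2. If they are granted, then \eqref{e.copy} is
(i), and \eqref{e.key} follows from (ii) and $L(b;\cL_n)=L(g;\cL_n)$. So
Theorem \ref{t.main} holds for every closed $\cA$ and all hypothesis
spaces for which these two steps of \cite{RS} are valid. Examples
\ref{ex.conn} and \ref{ex.point} show that they are not automatic.
\end{remark}

\begin{remark}[Comparison]
The argument of \cite{RS} is organized around
$$
L^*_n:=\frac1n\sum_{i=1}^n\underline c(Z^{(i)}),
\qquad
\underline c(z):=\inf_{u\in\cA^T}c(u,z).
$$
There, Lemma 7.3 gives $L^*_n\le L(g;\cL_n)$, and Theorem 7.4 gives
$V^*(\cL_n)=L^*_n$ by means of $\epsilon$-minimizers for the $n$
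trajectories. Each of the two uses an induction to match state
processes. Inequality \eqref{e.key} replaces both results. It also does
not require the optimization to decouple over the trajectories. This is
why the case $Z_0=0$, in which they share their first action and
$V^*(\cL_n)=L^*_n$ can fail, needs no additional work.
\end{remark}

Although it was not needed, the formula of \cite[Theorem 7.4]{RS} is
easily recovered. So is the equality indicated in \cite[Remark 7.5]{RS},
with no further assumption and no measurable selection theorem. The
argument is an elementary case of the interchange of infimum and
integral, cf.~\cite[Theorem 14.60]{RW}.

\begin{corollary}
In the first case of Theorem \ref{t.main}, almost surely,
$V^*(\cL_n)=L^*_n$ for all $n$ and $\lim_{n\to\infty}V^*(\cL_n)=v^*_{nt}$.
\end{corollary}

\begin{proof}
Let $u^1,u^2,\ldots$ be dense in $\cA^T$, and let $g^m(z)$ be the first
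minimizer of $c(\cdot,z)$ among $u^1,\ldots,u^m$. Then $g^m\in\cB$ and
$\ell(g^m,\cdot)\downarrow\underline c$, while
$\ell(g,\cdot)\ge\underline c$ for all $g\in\cB$. Hence the infimum in
\eqref{e.id} is $L^*_n$, and $v^*_{nt}=\E[\underline c(Z)]$ by bounded
convergence. The law of large numbers gives the limit.
\end{proof}

\section{Conclusions}

On a distinct training set the current observation determines the whole
trajectory. Every anticipative control therefore agrees on this set with
a feedback action, and training over dense hypothesis spaces is
empirical risk minimization over anticipative controls, as expressed by
\eqref{e.id}. The overlearning theorem is then the usual upper bound for
a sample average approximation. When all trajectories have the same
starting point, the first decision is exempt from this effect.

\appendix

\section{Necessity of the Conditions}
\label{app}

In the examples below, $f$ and $\varphi$ are bounded and continuous, and
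the hypothesis spaces are \emph{pointwise dense}: every bounded feedback
action is a pointwise limit of some $a_k\in\cN_k$. These are Assumptions
5.2 and 5.1 of \cite{RS}. Nevertheless, the bound $v^*_{nt}$ fails each
time.

We take $T=2$, $\cX=\cZ=[0,1]$ and $x_0=0$. The variables $Z_1,Z_2$ are
independent and uniform, and $Z_0=\kappa Z_1$ with $\kappa\in\{0,1\}$.
For $\kappa=0$ we have the convention of \cite{RS} and the data is
distinct after time zero. For $\kappa=1$ it is distinct at all times.
The last two examples work for both values, and in them
$v^*_{nt,0}=v^*_{nt}$.

\begin{example}[The initial time]
\label{ex.time}
Let $\kappa=0$, $\cA=[0,1]$, $f=0$ and $\varphi=(u_0-z_1)^2$, so that
$v^*_{nt}=0$. A feedback action uses the same $u_0$ on all trajectories.
For any hypothesis spaces, $V^*_k(\cL_n)$ is therefore at least the
empirical variance of $Z_1$, which tends to $1/12$.
\end{example}

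\begin{example}[A disconnected action set]
\label{ex.conn}
Let $\cA=\{0,1\}$, $f=0$ and $\varphi=|u_1-z_2|$. By continuity, a
feedback action depends only on time. Let each $\cN_k$ consist of all
four such actions. With $M_n$ the empirical mean of $Z_2$,
$$
V^*_k(\cL_n)=\min\{M_n,1-M_n\}\to\tfrac12,
\qquad\text{while}\qquad
v^*_{nt}=\E[\min\{Z_2,1-Z_2\}]=\tfrac14.
$$
\end{example}

The last example exploits the fact that $a_k$ is evaluated at states
that move with $k$. This is a recognized difficulty in convergence
proofs for neural policies; see, for instance, \cite{CD}.

\begin{example}[Pointwise density]
\label{ex.point}
Let $\cA=[0,\infty)$, $x_{t+1}=e^{-u_t}$ and $\varphi=\min\{u_1,1\}$, so
that $v^*_{nt}=v^*=0$. Let $\cP_k$ be the set of feedback actions that,
at each time, are piecewise bilinear on the grid of mesh $1/k$ in
$[0,1]^2$, with nodal values in $[0,k]$. For $p\in\cP_k$ define
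$$
a^p(0,\cdot):=p(0,\cdot),\qquad
a^p(1,\xi,\zeta):=\max\Big\{p(1,\xi,\zeta),\
1-k^2\big|\xi-e^{-p(0,0,\kappa\zeta)}\big|\Big\},
$$
and let $\cN_k:=\{a^p:p\in\cP_k\}$. As required in \cite{RS}, this
family is continuously parametrized by a compact set, namely that of the
nodal values. Under $a^p$ the state at time one is
$e^{-p(0,0,\kappa Z_1)}$, so the next action is at least one. Hence
$V^*_k(\cL_n)=1$ for all $k$ and $n$.

It remains to check pointwise density. A feedback action $\hat a$ is
uniformly continuous, so its grid interpolants $q_k$ converge to it
uniformly. Set $p_k:=q_k+\|q_k-\hat a\|_\infty+1/k$. Then $p_k\in\cP_k$
for large $k$, $p_k\ge\hat a+1/k$, and $p_k\to\hat a$ uniformly. Fix
$(\xi,\zeta)$, and put $y:=e^{-\hat a(0,0,\kappa\zeta)}$ and
$y_k:=e^{-p_k(0,0,\kappa\zeta)}$. We have $k^2|\xi-y_k|\to\infty$: for
$\xi\neq y$ because $y_k\to y$, and for $\xi=y$ because
$y-y_k\ge y(1-e^{-1/k})$. Thus at each point $a^{p_k}$ eventually equals
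$p_k$, and $a^{p_k}\to\hat a$ pointwise.
\end{example}

\end{document}
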